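# Improper Learning Equals Refutation, Without Boosting

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Nimavat's equivalence [1] between efficient agnostic learning and efficient refutation. As in [1], the distribution of examples is fixed and hypotheses may be randomized. For $0<\delta\le 1$, a class is $\delta$-refutable if and only if it is learnable with excess error $\delta/2-\zeta$ for some inverse polynomial $\zeta$. The earlier proofs build a weak learner by a hybrid argument and then boost it. We choose the hybrids adaptively, so that the hybrid argument itself gives the final learner.

## 1 Introduction

A learner predicts labels, while a refuter only has to notice that they are not random. Vadhan [2] showed that the two tasks are equivalent in the distribution-free realizable setting, and Kothari and Livni [3] did so in the distribution-specific agnostic setting. Nimavat [1] sharpened the second result by matching excess error $\epsilon$ with correlation $2\epsilon+1/\mathrm{poly}(n)$.

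All three proofs have two stages, as does a recent application [4]. First, Yao's hybrid argument [5] gives a weak learner. Then a boosting theorem makes it accurate. In the agnostic setting, the second stage needs either a potential function with extra balancing steps [6, 7] or a regret bound for online convex optimization [8].

This note removes the second stage. We replace random labels by true ones, one position at a time, as usual. But we insert a true label *only if the predictor at that position fails to predict it with margin 1*. Up to a small sampling error, the telescoping sum of the hybrid argument then says

$$2\cdot(\text{prediction error})\ \le\ (\text{fraction of labels inserted})-2\cdot(\text{rise in acceptance probability}).$$

If few labels are inserted, the first term is small. If many are inserted, the refuter notices, and the second term cancels the first. The proof uses no weak learner, selection among hypotheses, auxiliary potential or regret bound. As in [1], we do not optimize the polynomial overhead.

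The ingredients have earlier sources.

- The predictors are those of [2, 3, 5], rescaled. Similar predictors based on random completions appear in online learning [9].
- The perturbation that brings the excess error strictly below $\delta/2$ is from [1].
- Random relabeling and inequality (2) below are from [6, 7].
- Randomized thresholding of a distinguisher's gap appears in [10], and the rounding bound (1) appears in [8].
- The insertion rule is the margin version of the perceptron rule [11].

To our knowledge, the new step is to use this rule to choose the hybrids.

## 2 Preliminaries

We use the model of [1]. Fix a nonempty class $\mathcal C$ of functions $\{\pm1\}^n\to\{\pm1\}$ and a distribution $\mathcal D$ on $\{\pm1\}^n$. Let $\mathcal U$ be uniform on $\{\pm1\}$. Parameters may depend on $n$. Efficient algorithms, and the hypotheses they output, run in time $\mathrm{poly}(n)$ on every input. Both may be randomized and may toss coins of rational bias.

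**Definition 1** An *extension* of $\mathcal D$ is a distribution $\mathcal D'$ of pairs $(x,y)\in\{\pm1\}^n\times\{\pm1\}$ in which $x$ has law $\mathcal D$.

**Definition 2** For a hypothesis $h$, put $\mathsf{err}_{\mathcal D'}(h)=\Pr[h(x)\ne y]$ and $\mathsf{cor}_{\mathcal D'}(h)=\mathbf E[y\,h(x)]=1-2\,\mathsf{err}_{\mathcal D'}(h)$. Both are taken over $(x,y)\sim\mathcal D'$ and the coins of $h$. The best values over the finite class $\mathcal C$ are written $\mathsf{err}^*_{\mathcal D'}$ and $\mathsf{cor}^*_{\mathcal D'}$.

**Definition 3** $\mathcal C$ is *$\epsilon$-agnostically learnable* if some efficient algorithm, given i.i.d. samples from any extension $\mathcal D'$, outputs with probability at least $3/4$ a hypothesis of error at most $\mathsf{err}^*_{\mathcal D'}+\epsilon$.

**Definition 4** $\mathcal C$ is *$\delta$-refutable* if some efficient algorithm, given i.i.d. samples from an extension $\mathcal D'$,

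- accepts (outputs $1$, for STRUCTURE) with probability at least $2/3$ whenever $\mathsf{cor}^*_{\mathcal D'}\ge\delta$, and
- rejects (outputs $0$, for NOISE) with probability at least $2/3$ when $\mathcal D'=\mathcal D\times\mathcal U$.

For $\delta>1$ the first requirement is vacuous, so we consider thresholds $\delta\le1$.

## 3 Main Result

**Theorem 3.1** *For every threshold $\delta\in(0,1]$ there is an $\epsilon'=1/\mathrm{poly}(n)$, depending only on $\mathcal C$, $\mathcal D$ and $\delta$, with the following property. Writing $\delta=2\epsilon+\epsilon'$, the class $\mathcal C$ is $\epsilon$-agnostically learnable on $\mathcal D$ iff it is $(2\epsilon+\epsilon')$-refutable on $\mathcal D$.*

The statement in [1] omits the dependence of $\epsilon'$ on the threshold. That dependence is present in its proof, and Remark 3.7 shows that it cannot be removed. The content of the theorem is the same pair of lemmas as in [1].

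**Lemma 3.2** *An $\epsilon$-agnostically learnable class is $(2\epsilon+\zeta)$-refutable for every inverse polynomial $\zeta$.*

**Lemma 3.3** *For $\delta\in(0,1]$, a $\delta$-refutable class is $(\delta/2-\zeta)$-agnostically learnable for some inverse polynomial $\zeta$. If the refuter uses $m_0$ samples, one can take $\zeta=\Omega(1/(m_0\log(2m_0)))$.*

If $\mathcal C$ is $\delta$-refutable, take $\epsilon'=2\zeta$ with $\zeta$ from Lemma 3.3, and both sides of the theorem hold. Otherwise take any inverse polynomial $\epsilon'$, and both sides fail by Lemma 3.2.

### 3.1 From Learning to Refutation — Proof of Lemma 3.2

This is the holdout test of [1, 3]. Run the learner to get $h$. Accept iff the empirical correlation of $h$ on $\lceil48/\zeta^2\rceil$ fresh samples is at least $\zeta/2$. By Chebyshev's inequality, this estimate is off by $\zeta/2$ or more with probability at most $1/12$.

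Under $\mathcal D\times\mathcal U$, every $h$ has correlation $0$. If $\mathsf{cor}^*_{\mathcal D'}\ge2\epsilon+\zeta$, then $\mathsf{cor}_{\mathcal D'}(h)\ge\zeta$ with probability at least $3/4$. In both cases the test errs with probability at most $1/4+1/12=1/3$. □

### 3.2 From Refutation to Learning — Proof of Lemma 3.3

**The test.** By Hoeffding's inequality, the majority of $r$ independent runs of the refuter errs with probability at most $e^{-r/18}$. A suitable $r=O(\log(2m_0))$ therefore gives a refuter $\mathcal R$ that uses $m=rm_0$ samples and errs with probability at most
$$\zeta:=\frac1{20m}.$$

Put $T=5m^2$, and write $\operatorname{avg}_t$ for the average over $t\in\{1,\dots,T\}$. Let $\mathcal A$ be the test that takes a list of $T$ examples, draws $m$ of them at random without replacement, and runs $\mathcal R$ on these. This test works even when the examples have different laws, as the following claim says. Its proof comes after the main argument.

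**Claim 3.4** *Let $Q_1,\dots,Q_T$ be extensions of $\mathcal D$, and let $p$ be the probability that $\mathcal A$ accepts a list drawn from $Q_1\times\dots\times Q_T$. Then every $c\in\mathcal C$ satisfies*
$$\operatorname{avg}_t\mathsf{cor}_{Q_t}(c)\le\delta-6\zeta+2p.$$

**The learner.** Given samples from $\mathcal D'$, the learner constructs extensions $Q_1,\dots,Q_T$ in order. They define the hybrids
$$H_t=Q_1\times\dots\times Q_t\times(\mathcal D\times\mathcal U)^{T-t},\qquad 0\le t\le T.$$
Let $p_t$ be the probability that $\mathcal A$ accepts a fresh list from $H_t$. In particular, $p_0\le\zeta$.

Suppose that $Q_1,\dots,Q_{t-1}$ have been constructed. Let $a_t(x,b)$ be the probability that $\mathcal A$ accepts a list from $H_{t-1}$ whose $t$-th example is overwritten by $(x,b)$. Put
$$g_t(x)=T\,\bigl(a_t(x,1)-a_t(x,-1)\bigr).$$
Round $t$ has two steps.

1. Draw and store $M=(2T/\zeta)^2$ independent lists from $H_{t-1}$, each with its own coins for $\mathcal A$. Define $f_t$ like $g_t$, using the acceptance frequency over these $M$ lists in place of $a_t$.
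2. Let $w_t(x,y)=1$ if $y f_t(x)<1$, and $w_t(x,y)=0$ otherwise. To sample from $Q_t$, draw $(x,y)\sim\mathcal D'$. Keep the label if $w_t(x,y)=1$, and otherwise replace it by a uniform sign.

The output is the following randomized hypothesis $h$. On input $x$, pick a uniform $t\in\{1,\dots,T\}$ and return a random sign whose mean is $f_t(x)$ truncated to $[-1,1]$.

Evaluating $f_t$ takes $2M$ runs of $\mathcal A$ on stored lists and involves no recursion. A sample from $Q_t$ or from $\mathcal D\times\mathcal U$ costs one sample from $\mathcal D'$ and at most one such evaluation. So the learner and $h$ are efficient.

**Claim 3.5** *With probability at least $3/4$, we have $\operatorname{avg}_t\mathbf E_{x\sim\mathcal D}|f_t(x)-g_t(x)|\le2\zeta$.*

**Proof:** Fix $x$ and the outcome of the rounds before $t$. Then $f_t(x)$ is an average of $M$ independent variables in $[-T,T]$ with mean $g_t(x)$. Its expected distance from $g_t(x)$ is thus at most $T/\sqrt M=\zeta/2$. Average over $x$, the earlier rounds and $t$, and apply Markov's inequality. □

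Fix a run of the learner in which this event occurs. All the $f_t$, $g_t$, $w_t$, $Q_t$ and $p_t$ are now fixed, and $\mathbf E$ denotes expectation over a fresh $(x,y)\sim\mathcal D'$.

**Claim 3.6** $\operatorname{avg}_t\mathbf E[w_t\,y\,g_t]=2(p_T-p_0)$.

**Proof:** The hybrids $H_{t-1}$ and $H_t$ differ only in position $t$. There, a uniform label is replaced by $y$ whenever $w_t(x,y)=1$. This replacement changes the acceptance probability by
$$a_t(x,y)-\frac{a_t(x,1)+a_t(x,-1)}2=\frac{y\,g_t(x)}{2T}.$$
Hence $p_t-p_{t-1}=\mathbf E[w_t\,y\,g_t]/(2T)$. Sum over $t$. □

**The error.** Given $x$, $y$ and $t$, twice the probability that $h$ errs equals $1-yf_t(x)$ truncated to $[0,2]$. This is at most $w_t\cdot(1-yf_t)$, so
$$2\,\mathsf{err}_{\mathcal D'}(h)\le\operatorname{avg}_t\mathbf E[w_t]-\operatorname{avg}_t\mathbf E[w_t\,y\,f_t].\tag{1}$$

Let $c\in\mathcal C$ be optimal for $\mathcal D'$. Uniform labels contribute nothing to a correlation, so $\mathsf{cor}_{Q_t}(c)=\mathbf E[w_t\,y\,c]$. Therefore
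$$\mathbf E[w_t]=\mathsf{cor}_{Q_t}(c)+\mathbf E[w_t(1-yc)]\le\mathsf{cor}_{Q_t}(c)+2\,\mathsf{err}^*_{\mathcal D'}.\tag{2}$$

Bound the first term of (1) by (2) and Claim 3.4, and the second by Claims 3.5 and 3.6:
$$
\begin{aligned}
2\,\mathsf{err}_{\mathcal D'}(h)&\le\bigl(2\,\mathsf{err}^*_{\mathcal D'}+\delta-6\zeta+2p_T\bigr)-\bigl(2p_T-2p_0-2\zeta\bigr)\\
&\le2\,\mathsf{err}^*_{\mathcal D'}+\delta-2\zeta .
\end{aligned}
$$
The last step uses $p_0\le\zeta$. This is the bound in Lemma 3.3, and only Claim 3.4 remains.

**Proof of Claim 3.4.** Let $Q$ be the uniform mixture of the $Q_t$, so that the left side of the claim is $\mathsf{cor}_Q(c)$. We may assume $\mathsf{cor}_Q(c)>\delta-6\zeta$, since otherwise the claim is immediate.

Move total mass $\min\{3\zeta,\mathsf{err}_Q(c)\}$ from pairs $(x,-c(x))$ to the corresponding pairs $(x,c(x))$. The correlation of $c$ either rises by $6\zeta$ or reaches $1$, so it becomes at least $\delta$. The result is an extension within statistical distance $3\zeta$ of $Q$. Hence $\mathcal R$ accepts $m$ i.i.d. samples from $Q$ with probability at least $1-\zeta-3m\zeta\ge0.8$.

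To generate these samples, pick $m$ independent uniform indices $t$ and draw an example from $Q_t$ for each. The indices are distinct except with probability at most $m^2/(2T)=0.1$. Conditioned on their being distinct, the samples have exactly the law that $\mathcal A$ passes to $\mathcal R$. Thus $p\ge0.7$, and $\delta-6\zeta+2p\ge1.1>\mathsf{cor}_Q(c)$. □

This completes the proof of Theorem 3.1. The next remark only explains the form of its statement.

**Remark 3.7** One cannot fix $\epsilon$ first and then choose $\epsilon'$, so in particular no single $\epsilon'$ serves every threshold. Take $\epsilon=1/4$, let $\mathcal D$ be uniform, and let $\mathcal C$ consist of all functions that are constant on $B=\{x:x_1=1\}$. Then $\mathsf{cor}^*_{\mathcal D'}\le1/2+|\mathbf E[y\mathbf 1_B(x)]|$. Estimating the last expectation gives a $(1/2+\epsilon')$-refuter for every inverse polynomial $\epsilon'$.

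However, $\mathcal C$ is not $1/4$-agnostically learnable. Let $\gamma=2^{-n/4}$ and pick a random sign $s$. Label the points of $B$ by coins of mean $s\gamma$, and the other points by a uniformly random function. The optimal correlation is $(1+\gamma)/2$, so the learner must reach correlation $\gamma/2$.

The labels of unseen points outside $B$ are independent of the hypothesis. By Chebyshev's inequality, the complement of $B$ therefore contributes $o(\gamma)$ to the correlation with probability $1-o(1)$. The samples for $s=1$ and $s=-1$ are within statistical distance $\gamma\cdot\mathrm{poly}(n)$, so $B$ contributes at most $0$ with probability at least $1/2-o(1)$. Thus, on some extension, the learner fails with probability at least $1/2-o(1)$.

## 4 Learning in the Realizable Scenario

The reduction of [3] turns a $\delta$-refuter into a learner with excess error slightly above $\delta$, which gives nothing at $\delta=1$. A bound strictly below $\delta/2$ does cover that case. We thus recover the corollary of [1], a distribution-specific counterpart of the result of [2].

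**Definition 5** $\mathcal C$ is *weakly PAC-learnable* on $\mathcal D$ if some efficient algorithm, given samples from any extension with $\mathsf{err}^*_{\mathcal D'}=0$, outputs with probability at least $3/4$ a hypothesis of error at most $1/2-1/\mathrm{poly}(n)$.

**Corollary 4.1** *Weak PAC-learnability of $\mathcal C$ on $\mathcal D$ is equivalent to $1$-refutability of $\mathcal C$ on $\mathcal D$.*

**Proof:** The conditions $\mathsf{err}^*_{\mathcal D'}=0$ and $\mathsf{cor}^*_{\mathcal D'}\ge1$ coincide. Lemma 3.3 with $\delta=1$ gives error at most $1/2-\zeta$ on such extensions. Conversely, on such extensions a weak learner reaches an inverse polynomial correlation with probability at least $3/4$. That is all the test of Section 3.1 needs. □

## 5 Conclusion

One adaptive hybrid argument turns a $\delta$-refuter, for $\delta\in(0,1]$, into a distribution-specific agnostic learner with excess error $\delta/2-1/\mathrm{poly}(n)$. The refuter's own acceptance probability does the work of a boosting potential. The reduction is wasteful in samples: as written it draws $T^2M=O(m^{10})$ of them, a higher power of the refuter's sample size than in [3]. We do not know whether an equally short argument can match the bound stated there.
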